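# A Hitting-Time Theory of Estimation and Learning from One Markovian Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation and learning when the data originate from one trajectory of a finite Markov chain. The usual guarantees multiply the i.i.d. sample size by a mixing or relaxation time. This is optimal for the worst chain, but leaves open the complexity for a given chain. We determine that complexity, up to logarithmic factors, for every irreducible chain. Let $h(\alpha)$ be the largest expected hitting time of a set of stationary mass at least $\alpha$. Our main result shows that $\tilde O(k+h(c/k))$ steps of a known chain contain $k$ independent stationary samples, which can be found by a sorting rule, and that $\Omega(k+h(1/k))$ steps are necessary. This gives the minimax complexity of estimating a stationary mean. A two-parameter version of $h$ gives the complexity of realizable and agnostic PAC learning for every chain and every VC class. In the realizable case, any consistent learner is nearly optimal without knowing the chain.

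## 1 Introduction

Many learning problems concern a stationary distribution that can be observed only along a Markov chain. The standard approach is to use observations that are about one mixing time apart, either in the algorithm or in its analysis (Yu, 1994). A task that needs $k$ independent samples is then solved from a trajectory of length

$$T=\tilde O(k\,t_{\rm mix}).$$

Spectral arguments give a similar product with a relaxation time (Gillman, 1998; Gamarnik, 2003; Paulin, 2015).

The product is unavoidable for some chains (Chierichetti and Haddadan, 2018; Nagaraj et al., 2020). For others it is far from the truth. If a chain moves slowly between two well-mixed clusters of known weights, one long visit to each cluster is enough. This raises the question of how long a trajectory of an arbitrary given chain must be.

There is one evident obstruction. An independent sample of size $k$ is likely to meet any fixed set of mass $1/k$, so the trajectory must be able to reach each such set. We show that, up to logarithmic factors and the trivial requirement $T\ge k$, there is no other obstruction.

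**Our contributions are the following.**

- We give a rule that selects $k$ i.i.d. stationary samples from a trajectory, and prove that its cost is nearly optimal for every finite irreducible chain. Neither reversibility nor aperiodicity is needed.
- We obtain the minimax complexity of mean estimation for every such chain. On the three-dimensional torus, it is $\tilde O(\epsilon^{-2}+t_{\rm mix}\epsilon^{-2/3})$, compared with $t_{\rm mix}\epsilon^{-2}$ for the trajectory average.
- We characterize realizable and agnostic PAC learning from the same data.

**Related work.** For reversible chains, the time to produce *one* stationary sample is equivalent to the hitting time of large sets (Aldous, 1982; Oliveira, 2012; Peres and Sousi, 2015). Our selection rule is the soft local time coupling of Popov and Teixeira (2015), read in reverse. The coupling is theirs. Our contribution is to show that, after suitable random thinning, it succeeds within the hitting-time bound on every chain. Appendix A discusses further work.

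## 2 Setup and hitting-time bounds

Let $(Y_t)_{t\ge0}$ be a Markov chain on a set $\mathcal Y$ of $n\ge2$ states, with transition matrix $P$. Throughout, $c$ and $C$ are positive universal constants, and $\pi[f]:=\sum_y\pi(y)f(y)$.

**Assumption 2.1 (Finite irreducible chain).** The matrix $P$ is irreducible and known, with stationary distribution $\pi$. The initial state is arbitrary.

**Assumption 2.2 (Observations).** Given the trajectory, the observations $W_t\sim Q_{Y_t}$ are independent. The laws $(Q_y)$ are unknown and may be point masses.

The learner sees $Y_0$ and $(Y_t,W_t)_{1\le t\le T}$, and cannot steer or restart the chain. Its performance is measured under $\bar Q:=\sum_y\pi(y)Q_y$.

The *complexity* of a task is the least $T\ge1$ for which some procedure succeeds with probability $1-\delta_0$, for every initial state and every admissible $(Q_y)$. Here $\delta_0\le1/20$ is a sufficiently small universal constant. Taking all $Q_y$ equal shows that every i.i.d. lower bound remains valid.

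For $A\subseteq\mathcal Y$, let $\tau_A:=\min\{t\ge0:Y_t\in A\}$ and $\operatorname{hit}(A):=\max_x\mathbb E_x\tau_A$. Define the hitting profile

$$h(\alpha,\beta):=\min_{U:\,\pi(U)\le\beta}\ \max\{\operatorname{hit}(A):A\cap U=\emptyset,\ \pi(A)\ge\alpha\},\qquad h(\alpha):=h(\alpha,0),$$

where an empty maximum is zero. The second argument allows a set of mass $\beta$ to be ignored. The profile is nonincreasing in both arguments. By the Markov property, for every integer $T\ge1$,

$$\max_x\mathbb P_x(\tau_A>T)\le\tfrac12\quad\Longrightarrow\quad\operatorname{hit}(A)\le2T.\tag{1}$$

The next lemma converts hitting times into control of functions. Write $P^*(x,y):=\pi(y)P(y,x)/\pi(x)$ for the reversed chain.

**Lemma 2.3 (Poisson comparison).** If $\operatorname{hit}(B),\operatorname{hit}(B')\le H$, then every $f:\mathcal Y\to\mathbb R$ satisfies

$$\min_Bf-\max_{B'}f\le2H\,\pi[(f-P^*f)_+].$$

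The proof tests $f$ against the Poisson equation solved by the expected hitting time. It is given in Appendix B.

## 3 Independent samples from a Markovian trajectory

For later use, we allow the target distribution to be $\mu:=\pi(\cdot\mid V)$ for any nonempty $V\subseteq\mathcal Y$. The basic case is $V=\mathcal Y$.

### 3.1 The retained chain

Fix $\theta\in(0,1/2]$ and let $\vartheta:=\theta\mathbf 1_V$. We retain each time $t\ge1$ with probability $\vartheta(Y_t)$, using independent coins. Let $\sigma_1<\sigma_2<\cdots$ be the retained times, and set $\sigma_0:=0$ and $Z_i:=Y_{\sigma_i}$. Define

$$K(x,y):=\mathbb P_x(Z_1=y),\qquad\phi_y(x):=\frac{K(x,y)}{\mu(y)},\qquad x\in\mathcal Y,\ y\in V.$$

The kernel $K$ is obtained from $P$ by solving a linear system. Let $K^*$ be the corresponding kernel for $P^*$. Reversing paths gives

$$\mu(x)K(x,y)=\mu(y)K^*(y,x),\qquad x,y\in V.\tag{2}$$

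Thus $\mu$ is stationary for both kernels, and $\mu[\phi_y]=1$.

### 3.2 The sorted thinning scheme

Draw independent standard exponential variables $\xi_1,\xi_2,\ldots$ and define

$$G_i(y):=\sum_{j=1}^i\xi_j\,\phi_y(Z_{j-1}),\qquad s_i:=G_i(Z_i).\tag{3}$$

The function $G_i$ is the soft local time. The score $s_i$ is small when the chain has had little earlier opportunity to produce $Z_i$.

**Sorted thinning** returns the $k$ retained observations with the smallest scores among those with $\sigma_i\le T$, in increasing order of score. If fewer than $k$ are available, its output is arbitrary.

**Lemma 3.1 (Soft local times; Popov and Teixeira, 2015).** The set $\{(Z_i,s_i):i\ge1\}$ is a Poisson process on $V\times(0,\infty)$ with intensity $\mu\otimes\mathrm{Leb}$. Consequently, sorting all pairs $(Z_i,W_{\sigma_i})$ by score gives an i.i.d. sequence with law $\mu(y)Q_y(dw)$.

We call the first $k$ terms of this infinite sequence the *ideal sample*. It remains to determine when they have all been observed.

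### 3.3 Coverage and sample complexity

Fix $k\ge1$ and $\delta\in(0,1/2]$, and set

$$\ell:=8\bigl(k+\ln(3/\delta)\bigr),\qquad\alpha:=\frac{\delta}{8\ell}.$$

**Condition 3.2 (Reachable subsets).** The number $H\ge1$ satisfies $\operatorname{hit}(A)\le H$ for every $A\subseteq V$ with $\mu(A)\ge\alpha$.

With $J:=\lceil\log_2n\rceil$, we choose

$$\theta:=\min\Bigl\{\frac12,\ \frac{\ell}{200\,\pi(V)HJ}\Bigr\},\qquad r:=\theta\pi(V).\tag{4}$$

The first lemma shows that, at this retention rate, almost every state is produced from a wide range of predecessors.

**Lemma 3.3 (Spreading).** Under Condition 3.2 and (4), all $y\in V$ outside a set of $\mu$-mass less than $\alpha$ satisfy

$$\mu\bigl[\phi_y\mathbf 1\{\phi_y\le\ell\}\bigr]\ge\tfrac12.$$

The second shows that the trajectory finds these predecessors quickly.

**Lemma 3.4 (Waiting time).** Assume Condition 3.2, and let $q:V\to[0,1]$ satisfy $\mu[q]\ge2\alpha$. At each retained time $t$, toss a coin with success probability $q(Y_t)$. The time $\zeta$ of the first success satisfies

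$$\max_x\mathbb E_x\zeta\le H+\frac{2}{r\mu[q]}.$$

Together, they force the soft local time above level $\ell$ on almost all of $V$. After that, new scores below $\ell$ are unlikely.

**Theorem 3.5 (Sorted thinning).** Suppose Assumptions 2.1 and 2.2 and Condition 3.2 hold, and choose $\theta$ by (4). If

$$T\ge C\Bigl(\frac{\ell}{\pi(V)}+H\log n\Bigr)\log\frac{\ell}{\delta},$$

then, from every initial state, sorted thinning returns the ideal sample with probability at least $1-\delta$.

Let $\mathsf T_{\rm iid}(k)$ be the least $T$ for which some rule selects $k$ distinct times in $\{1,\ldots,T\}$ whose states have joint law within total variation distance $\delta_0$ of $\pi^{\otimes k}$, from every initial state.

**Corollary 3.6 (Optimality for every chain).** For every $k\ge1$,

$$\max\{k,\tfrac12h(1/k)\}\ \le\ \mathsf T_{\rm iid}(k)\ \le\ C\bigl(k+h(c/k)\bigr)\log n\,\log(2k).$$

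The lower bound applies to all selection rules, including those that inspect the whole trajectory. Section 6 shows that the factor $\log n$ cannot be dropped from the upper bound.

## 4 Mean estimation

Let $\mathsf T_{\rm mean}(\epsilon)$ be the complexity of estimating the mean of $\bar Q$ within $\epsilon$, when the observations are real and $\bar Q$ has variance at most one. This includes estimating $\pi[g]$ from the values $g(Y_t)$ of an unknown function.

**Theorem 4.1 (Minimax mean estimation).** Under Assumptions 2.1 and 2.2, for $0<\epsilon\le c$,

$$c\bigl(\epsilon^{-2}+h(4\epsilon^2)\bigr)\ \le\ \mathsf T_{\rm mean}(\epsilon)\ \le\ C\bigl(\epsilon^{-2}+h(c\epsilon^2)\bigr)\log n\,\log(1/\epsilon).$$

The upper bound is attained by averaging the output of sorted thinning.

The two sides differ by a constant factor in accuracy and logarithmic factors in time. The chain enters only through the time needed to reach a set of mass about $\epsilon^2$.

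Some knowledge of the chain is necessary. For $L\ge4$, consider two states with switching probabilities $(1+4\epsilon)/L$ and $(1-4\epsilon)/L$, in unknown order. The two possible chains have Kullback–Leibler divergence $O(\epsilon^2/L)$ per step. Estimating a stationary probability within $\epsilon$ then takes $\Omega(L/\epsilon^2)$ steps, although all hitting times are $O(L)$.

## 5 PAC learning guarantees

Now let each observation be an example with a label in $\{-1,1\}$. Fix a class $\mathcal C$ of VC dimension $d\ge2$, taken countable to avoid measurability issues.

Let $\mathsf T_{\rm real}(\epsilon)$ be the complexity of reaching error $\epsilon$ when some member of $\mathcal C$ has zero error. Let $\mathsf T_{\rm agn}(\epsilon)$ be the complexity of reaching excess error $\epsilon$ over $\mathcal C$ without this assumption. Since the loss is bounded, a learner can ignore a small region that is hard to reach. This is the role of the second argument of $h$.

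**Theorem 5.1 (Realizable learning).** Under Assumptions 2.1 and 2.2, for $0<\epsilon\le c$,

$$c\Bigl(\frac d\epsilon+h\Bigl(\frac{32\epsilon}d,16\epsilon\Bigr)\Bigr)\le\mathsf T_{\rm real}(\epsilon)\le C\Bigl(\frac d\epsilon+h\Bigl(\frac{c\epsilon}d,\frac\epsilon2\Bigr)\Bigr)\log n\,\log\frac d\epsilon.$$

Moreover, every learner that returns a member of $\mathcal C$ consistent with $W_1,\ldots,W_T$ attains the upper bound with $d$ replaced by $d\log(1/\epsilon)$.

For consistent learners, sorted thinning appears only in the proof. They need to know neither $P$ nor the states.

In the agnostic case, regions of every size contribute. Define

$$\Psi_d(\eta):=\max_{\eta\le\beta\le1/2}h\Bigl(\frac{\eta^2}{d\beta},\beta\Bigr).$$

**Theorem 5.2 (Agnostic learning).** Under Assumptions 2.1 and 2.2, for $0<\epsilon\le c$ and $\epsilon':=c\epsilon/\log^2(1/\epsilon)$,

$$c\Bigl(\frac d{\epsilon^2}+\Psi_d(C\epsilon)\Bigr)\le\mathsf T_{\rm agn}(\epsilon)\le C\Bigl(\frac d{\epsilon'^2}+\Psi_d(\epsilon')\Bigr)\log n\,\log\frac d\epsilon.$$

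The learner divides the state space into layers according to how hard they are to reach. It extracts an independent sample from each layer and minimizes the weighted empirical error.

## 6 Examples

**Comparison with mixing.** For an aperiodic chain, $u:=\sum_{t\ge0}(P^t\mathbf 1_A-\pi(A))$ satisfies $|u|\le2t_{\rm mix}$ and $(I-P)u=\mathbf 1_A-\pi(A)$. Optional stopping at $\tau_A$ gives $h(\alpha)\le4t_{\rm mix}/\alpha$. Our bounds therefore recover the mixing-time guarantees up to logarithmic factors.

**Clustered chains.** Take $M\ge2$ clusters of equal mass. At each step, the state is redrawn from $\pi$ with probability $1/L$, and otherwise from $\pi$ restricted to the current cluster. The mixing time is of order $L$.

Between two global redraws, a set of mass $\alpha$ is hit with probability at least $\frac12\min\{1/M,L\alpha\}$. Hence $h(\alpha)=O(ML+1/\alpha)$. Thus $k$ independent samples cost $\tilde O(ML+k)$ steps, compared with $Lk$ for regular thinning.

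**Tori.** Consider lazy random walk on $\mathbb Z_m^D$ for fixed $D\ge3$, where $t_{\rm mix}\asymp m^2$. The standard heat-kernel bounds are $P^t(x,y)\lesssim t^{-D/2}+1/n$, and $P^t(x,y)\ge1/(2n)$ for $t\gtrsim m^2$.

From every initial state, the expected number of visits to $A$ by time $T\gtrsim m^2$ is therefore $\Omega(T\pi(A))$ and $O(|A|^{2/D}+T\pi(A))$. The ratio of these bounds is a lower bound on the hitting probability. It follows that $h(\alpha)=O(m^2\alpha^{2/D-1})$, and

$$\mathsf T_{\rm iid}(k)=\tilde O\bigl(k+t_{\rm mix}\,k^{1-2/D}\bigr).$$

For $D=3$, this gives the mean-estimation rate in the introduction. By contrast, the trajectory average of a normalized second eigenfunction has variance of order $m^2/T$ for $T\ge m^2$.

**Expanders.** On an expander of fixed degree $D$, the standard spectral bound gives $h(\alpha)=O(\log n+1/\alpha)$. At most $nD^TT^k$ ordered $k$-tuples can be selected from walks of length $T$, whereas a nearly uniform sample must range over $n^k/2$ tuples. Hence $\mathsf T_{\rm iid}(k)=\Omega(k\log n)$ for $2\le k\le n^{1/4}$. Taking $k\asymp\log n$ shows that Corollary 3.6 fails without its factor $\log n$.

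## 7 Conclusion

Hitting times of small sets determine how many independent samples a Markovian trajectory contains. They also determine the complexity of mean estimation and PAC learning for each finite irreducible chain. The characterizations hold up to the displayed logarithmic factors and rescalings of the accuracy, and they count observations rather than computation. We do not know whether the factor $\log n$, which is needed for sample extraction, can be removed for estimation and learning.

## References

- Aldous, D. (1982). Some inequalities for reversible Markov chains. *J. London Math. Soc.*
- Anthony, M. and Bartlett, P. (1999). *Neural Network Learning: Theoretical Foundations.*
- Azaïs, R., Delyon, B. and Portier, F. (2018). Integral estimation based on Markovian design. *Adv. Appl. Probab.*
- Blumer, A., Ehrenfeucht, A., Haussler, D. and Warmuth, M. (1989). Learnability and the Vapnik–Chervonenkis dimension. *J. ACM.*
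- Chierichetti, F. and Haddadan, S. (2018). On the complexity of sampling vertices uniformly from a graph. *ICALP.*
- de Bernardini, D., Gallesco, C. and Popov, S. (2018). On uniform closeness of local times of Markov chains and i.i.d. sequences. *Stochastic Process. Appl.*
- Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation.*
- Even, M. (2023). Stochastic gradient descent under Markovian sampling schemes. *ICML.*
- Gamarnik, D. (2003). Extension of the PAC framework to finite and countable Markov chains. *IEEE Trans. Inf. Theory.*
- Gillman, D. (1998). A Chernoff bound for random walks on expander graphs. *SIAM J. Comput.*
- Greenwood, P. and Wefelmeyer, W. (1995). Efficiency of empirical estimators for Markov chains. *Ann. Statist.*
- Griffiths, S., Kang, R., Oliveira, R. and Patel, V. (2014). Tight inequalities among set hitting times in Markov chains. *Proc. Amer. Math. Soc.*
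- Hanneke, S. (2016). The optimal sample complexity of PAC learning. *JMLR.*
- Lovász, L. and Winkler, P. (1995). Efficient stopping rules for Markov chains. *STOC.*
- Nagaraj, D., Wu, X., Bresler, G., Jain, P. and Netrapalli, P. (2020). Least squares regression with Markovian data: Fundamental limits and algorithms. *NeurIPS.*
- Oliveira, R. (2012). Mixing and hitting times for finite Markov chains. *Electron. J. Probab.*
- Paulin, D. (2015). Concentration inequalities for Markov chains by Marton couplings and spectral methods. *Electron. J. Probab.*
- Peres, Y. and Sousi, P. (2015). Mixing times are hitting times of large sets. *J. Theoret. Probab.*
- Popov, S. and Teixeira, A. (2015). Soft local times and decoupling of random interlacements. *J. Eur. Math. Soc.*
- Schuster, I. and Klebanov, I. (2021). Markov chain importance sampling: A highly efficient estimator for MCMC. *J. Comput. Graph. Statist.*
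- Wolfer, G. and Alquier, P. (2024). Optimistic estimation of convergence in Markov chains with the average-mixing time. arXiv:2402.10506.
- Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. *Ann. Probab.*
- Ziemann, I. and Tu, S. (2022). Learning with little mixing. *NeurIPS.*

## Appendix A. Additional related work

Lovász and Winkler (1995) construct optimal stopping rules for one exact sample. Griffiths et al. (2014) study inequalities among the values of $h(\alpha)$. De Bernardini et al. (2018) use soft local times to compare the occupation counts of a chain with those of an i.i.d. sequence, under regularity assumptions on the transition density. Theorem 3.5 places no such assumptions on $P$.

When the chain is unknown, the trajectory average is asymptotically efficient (Greenwood and Wefelmeyer, 1995). Reweighting can improve on it when more is known. Azaïs et al. (2018) exploit smoothness of the integrand, and Schuster and Klebanov (2021) use sums of proposal densities that resemble (3). Theorem 4.1 assumes only a variance bound and includes a lower bound for each chain.

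Wolfer and Alquier (2024) replace the worst-case mixing time by an averaged one. Ziemann and Tu (2022) confine the effect of dependence to a burn-in period for realizable regression under hypercontractivity. Even (2023) proves optimization bounds in terms of hitting times of single states.

## Appendix B. Supporting results for hitting times

**Proof of Lemma 2.3.** Let $w(x):=\mathbb E_x\tau_B$ and define $\nu$ by

$$(I-P)w=1-\nu.$$

First-step analysis gives $\nu=0$ outside $B$, while $\nu=1+Pw>0$ on $B$. Stationarity gives $\pi[\nu]=1$. Hence $\pi[f\nu]$ is an average of values of $f$ on $B$.

Let $g:=f-P^*f$. Then

$$\pi[f]-\pi[f\nu]=\pi[f\,(I-P)w]=\pi[gw].$$

Since $\pi[g]=0$ and $0\le w\le H$, we have $|\pi[gw]|\le H\pi[g_+]$. Therefore $\min_Bf\le\pi[f]+H\pi[g_+]$. The same argument for $B'$ gives $\max_{B'}f\ge\pi[f]-H\pi[g_+]$. ∎

**Lemma B.1 (Disjoint hard sets).** Let $\alpha,\beta\in(0,1/2]$, and let $T\ge1$ be an integer with $6T<h(\alpha,\beta)$. There are an initial distribution and disjoint sets $A_1,\ldots,A_N$, with $N\le\lceil\beta/\alpha\rceil$, such that

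$$\pi(A_j)\ge\alpha,\qquad\sum_j\pi(A_j)\ge\beta,\qquad\mathbb P(\tau_{A_j}>T)\ge\tfrac14.$$

**Proof.** If $h(1/2)>2T$, then (1) gives a set of mass at least $1/2$ that is missed with probability at least $1/2$ from some state. This single set suffices.

Suppose that $h(1/2)\le2T$. While the union of the chosen sets has mass less than $\beta$, the definition of $h$ supplies another set $A$, disjoint from them, with $\pi(A)\ge\alpha$ and $\operatorname{hit}(A)>6T$. The process stops after at most $\lceil\beta/\alpha\rceil$ choices.

For a chosen set $A$, let $B:=\{x:\mathbb P_x(\tau_A\le T)\ge1/2\}$. If $\pi(B)\ge1/2$, then reaching $B$ and running for $T$ more steps gives

$$\operatorname{hit}(A)\le2T+T+\tfrac12\operatorname{hit}(A),$$

a contradiction. Thus $\pi(B)<1/2$ and $\mathbb P_\pi(\tau_A>T)\ge1/4$. We take $\pi$ as the initial distribution. ∎

## Appendix C. Proofs of the main sampling results

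### C.1 Proof of Lemma 3.1

We recall the argument of Popov and Teixeira for completeness. For each $y\in V$, take an independent Poisson process of rate $\mu(y)$ on the half-line above $y$.

Given $G_{i-1}$ and $Z_{i-1}$, increase $\xi$ until the graph $y\mapsto G_{i-1}(y)+\xi\phi_y(Z_{i-1})$ first meets a new point. Call this value $\xi_i$ and the point $(Z_i,s_i)$. By memorylessness, the competing meeting times are independent exponentials with rates $K(Z_{i-1},y)$. Conditionally on the past, $\xi_i$ is therefore standard exponential and independent of $Z_i\sim K(Z_{i-1},\cdot)$. The points above the new graph again form independent Poisson processes.

The sequence $(Z_i,\xi_i)$ thus has the same law as in Section 3.2. Every state of $V$ occurs infinitely often, so every Poisson point is eventually met. This proves the first claim, and shows that the states sorted by score are i.i.d. with law $\mu$.

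The sorting selects distinct times and does not use the observations. Assumption 2.2 then gives the second claim. ∎

### C.2 Proof of Lemma 3.3

Let $A_y:=\{x\in V:\phi_y(x)>\ell\}$, so that $\mu(A_y)\le1/\ell$. Define on $\mathcal Y$

$$u_y:=\vartheta\mathbf 1_{A_y}+(1-\vartheta)K^*\mathbf 1_{A_y}.$$

First-step analysis gives $K^*\mathbf 1_{A_y}=P^*u_y$, and hence $u_y\le\vartheta+P^*u_y$. By (2), we also have $\mu[u_y]=\mu(A_y)\le1/\ell$.

For nonempty $S\subseteq V$, the function $u_S:=\max_{y\in S}u_y$ satisfies the same inequality $u_S\le\vartheta+P^*u_S$. We claim that, for all $a$ and all $b\le1/2$,

$$\mu(u_S>a)\le b\quad\Longrightarrow\quad\mu(u_S>a+2rHb)<\alpha.\tag{5}$$

Let $f:=(u_S-a)_+$. Wherever $f>0$, we have $f\le\vartheta+P^*(u_S-a)\le\vartheta+P^*f$. Therefore

$$\pi[(f-P^*f)_+]\le\pi[\vartheta\mathbf 1\{f>0\}]\le rb.$$

If (5) failed, both $B:=V\cap\{f>2rHb\}$ and $B':=V\cap\{f=0\}$ would have $\mu$-mass at least $\alpha$. Lemma 2.3 would give $\min_Bf\le2rHb$, contradicting the definition of $B$.

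Now set

$$a_j:=\frac18+\frac{16rH}{\ell}+4rH\alpha j.$$

We prove by induction on $j$ that $\mu(u_S>a_j)<\alpha$ whenever $|S|\le2^j$.

For $j=0$, Markov's inequality gives $\mu(u_y>1/8)\le8/\ell\le1/2$, and (5) applies. If $|S|\le2^{j+1}$, write $S$ as a union of two sets of size at most $2^j$. The induction hypothesis gives $\mu(u_S>a_j)\le2\alpha$, and (5) with $b=2\alpha$ completes the step.

By (4), $rH\le\ell/(200J)$. Since $\alpha\ell\le1/16$, it follows that $a_J\le1/8+17/200<1/4$. Taking $S=V$, we obtain $u_y(y)\le u_V(y)\le1/4$ for all $y$ outside a set of $\mu$-mass less than $\alpha$. For these $y$, (2) gives

$$\mu[\phi_y\mathbf 1_{A_y}]=K^*(y,A_y)\le\frac{u_y(y)}{1-\theta}\le\frac12.$$

The lemma follows from $\mu[\phi_y]=1$. ∎

### C.3 Proof of Lemma 3.4

Let $p:=\vartheta q$, extended by zero outside $V$. The function $v(x):=\mathbb E_x\zeta$ is finite by irreducibility and satisfies

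$$v=1+P\bigl((1-p)v\bigr).$$

Averaging under $\pi$ gives Kac's identity $\pi[pv]=1$, that is, $r\mu[qv]=1$.

Let $B:=\{x\in V:v(x)\le2/(r\mu[q])\}$. Markov's inequality gives $\mu[q\mathbf 1_{V\setminus B}]\le\mu[q]/2$. Hence

$$\mu(B)\ge\mu[q\mathbf 1_B]\ge\mu[q]/2\ge\alpha.$$

The chain reaches $B$ in expected time at most $H$. The strong Markov property at $\tau_B$ proves the claim. ∎

### C.4 Proof of Theorem 3.5

Set

$$M:=H+\frac{8\ell}r,\qquad j:=\Bigl\lceil\log_2\frac{3(\ell+1)}\delta\Bigr\rceil,\qquad T_0:=j\lceil2M\rceil.$$

By (4), $M=O(\ell/\pi(V)+H\log n)$, so we may assume $T\ge2T_0$. Let $m$ be the first index with $\sigma_m>T_0$.

*Growth of the soft local time.* Let $y$ satisfy the conclusion of Lemma 3.3, and put $q_y:=\phi_y/(\ell+\phi_y)$. Then $\mu[q_y]\ge1/(4\ell)\ge2\alpha$.

By Lemma 3.4, the associated success time $\zeta_y$ has mean at most $M$ from every state. Applying Markov's inequality on $j$ successive blocks gives $\mathbb P(\zeta_y>T_0)\le2^{-j}$. Integrating out the exponential variables in (3), we obtain

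$$\mathbb E\,e^{-G_m(y)/\ell}\le\mathbb E\prod_{i=1}^{m-1}\bigl(1-q_y(Z_i)\bigr)=\mathbb P(\zeta_y>T_0)\le2^{-j}.$$

Define the deficit $\Delta_i:=\sum_y\mu(y)(\ell-G_i(y))_+$. Since $(\ell-g)_+\le\ell e^{-g/\ell}$,

$$\mathbb E\Delta_m\le\ell(\alpha+2^{-j}).\tag{6}$$

*Late small scores.* Let $\mathcal F_i$ be generated by the trajectory and retention coins up to time $\sigma_i$, together with $\xi_1,\ldots,\xi_i$. For $a,b\ge0$ and a standard exponential $\xi$, we have $b\,\mathbb P(b\xi\le a)=\mathbb E\min\{a,b\xi\}$.

Apply this with $a=(\ell-G_{i-1}(y))_+$ and $b=\phi_y(Z_{i-1})$, and average over $y\sim\mu$. This gives

$$\mathbb P(s_i\le\ell\mid\mathcal F_{i-1})=\mathbb E[\Delta_{i-1}-\Delta_i\mid\mathcal F_{i-1}].$$

The event $\{i>m\}$ belongs to $\mathcal F_{i-1}$. Summing over $i$ and telescoping yields

$$\mathbb P(s_i\le\ell\text{ for some }i>m)\le\mathbb E\Delta_m.\tag{7}$$

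*Conclusion.* Lemma 3.4 with $q\equiv1$, applied from time $T_0$, gives $\mathbb P(\sigma_m>2T_0)\le2^{-j}$. By Lemma 3.1, the total number of scores at most $\ell$ is Poisson with mean $\ell$. It is less than $k\le\ell/2$ with probability at most $e^{-\ell/8}\le\delta/3$.

Outside these two events and the event in (7), the $k$ smallest scores of the infinite sequence all occur by time $T$. By (6), the total failure probability is at most

$$\frac\delta3+\ell\alpha+(\ell+1)2^{-j}\le\frac\delta3+\frac\delta8+\frac\delta3<\delta.\qquad∎$$

### C.5 Proof of Corollary 3.6

The upper bound is Theorem 3.5 with $V=\mathcal Y$ and $\delta=\delta_0$.

For the lower bound, distinctness requires $T\ge k$. If $\pi(A)\ge1/k$, an independent sample misses $A$ with probability at most $1/e$. The selected sample misses $A$ whenever $\tau_A>T$. Hence $\mathbb P_x(\tau_A>T)\le1/e+\delta_0<1/2$ for every $x$, and (1) applies. ∎

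## Appendix D. Proofs of the estimation and learning results

We use the following i.i.d. results, each at a fixed small failure probability.

- Mean estimation, realizable learning and agnostic learning require $\Omega(\epsilon^{-2})$, $\Omega(d/\epsilon)$ and $\Omega(d/\epsilon^2)$ samples, respectively (Anthony and Bartlett, 1999, Chapter 5).
- In the realizable case, some learner reaches error $\epsilon$ from $O(d/\epsilon)$ samples (Hanneke, 2016). With $O((d/\epsilon)\log(1/\epsilon))$ samples, all consistent members of $\mathcal C$ have error at most $\epsilon$ simultaneously (Blumer et al., 1989).
- With $k$ samples, the expected supremum over $\mathcal C$ of the absolute difference between empirical and true error is $O(\sqrt{d/k})$ (Devroye and Lugosi, 2001, Chapters 3 and 4).

The first item gives the first term of each lower bound, so only the hitting-time terms need proof.

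### D.1 Proof of Theorem 4.1

Apply Theorem 3.5 with $V=\mathcal Y$, $\delta=\delta_0/2$ and $k=\lceil2/(\delta_0\epsilon^2)\rceil$. Chebyshev's inequality for the ideal sample gives the upper bound.

For the lower bound, let $\pi(A)\ge4\epsilon^2$ and consider the two instances

$$W_t=\pm\,\mathbf 1_A(Y_t)/\sqrt{\pi(A)}.$$

Both have variance at most one, and their means differ by at least $4\epsilon$. They produce identical data on $\{\tau_A>T\}$. A successful estimator therefore forces $\mathbb P_x(\tau_A>T)\le2\delta_0$ for every $x$. By (1), $\operatorname{hit}(A)\le2T$. ∎

### D.2 Proof of Theorem 5.1

*Upper bound.* Let $U$ attain the minimum in $h(c\epsilon/d,\epsilon/2)$, and put $V:=\mathcal Y\setminus U$. Choose $k=O(d/\epsilon)$ large enough for Hanneke's learner to reach error $\epsilon/2$ with probability $1-\delta_0/2$, and set $\delta=\delta_0/2$.

Since $\pi(V)\ge1/2$, Condition 3.2 holds with $H=\max\{1,h(c\epsilon/d,\epsilon/2)\}$ when $c$ is small enough. Run the learner on the output of sorted thinning. With probability $1-\delta_0$, its error under $\bar Q$ is at most $\epsilon/2+\pi(U)\le\epsilon$.

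A hypothesis consistent with the whole trajectory is consistent with the selected sample. The same argument with the bound of Blumer et al. proves the statement about consistent learners.

*Lower bound.* Suppose $6T<h(32\epsilon/d,16\epsilon)$. Lemma B.1 gives at most $\lceil d/2\rceil\le d-1$ sets $A_j$, of total mass $b\ge16\epsilon$.

Let $w_0,\ldots,w_{d-1}$ be shattered by $\mathcal C$. States in $A_j$ emit $w_j$ with a label drawn uniformly and independently once for each $j$. All other states emit $(w_0,1)$. Every such instance is realizable.

The label of an unvisited set is independent of the data. The error on $\bigcup_jA_j$ therefore has expectation at least $b/8$. It never exceeds $b$, so it is greater than $b/16\ge\epsilon$ with probability at least $1/16>\delta_0$. By averaging, the learner fails for some fixed labels and initial state. ∎

### D.3 Proof of Theorem 5.2

*Upper bound.* Let $\eta=2^{-I}$ for an integer $I\ge1$ chosen below. For $1\le i\le I$, put $\alpha_i:=2^i\eta^2/d$, and let $U_i$ attain the minimum in $h(\alpha_i,2^{-i})$. With $U_0:=\mathcal Y$, define the layers

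$$V_i:=(U_0\cap\cdots\cap U_{i-1})\setminus U_i.$$

They are disjoint, satisfy $\pi(V_i)\le2^{1-i}$, and cover all but mass $\eta$. Every subset of $V_i$ of $\pi$-mass at least $\alpha_i$ has hitting time at most $\Psi_d(\eta)$.

Set $\delta:=\delta_0/(2I)$ and $\kappa_i:=\delta\pi(V_i)/(128\alpha_i)$. Each nonempty layer satisfies

$$\pi(V_i)^2\,\frac d{\kappa_i}\le\frac{256\eta^2}\delta.\tag{8}$$

Discard every layer with $\kappa_i<\ln(3/\delta)$. By (8), each discarded layer has mass $O(\eta I)$.

On each remaining layer, apply Theorem 3.5 with $k_i:=\lfloor\kappa_i\rfloor$. Its parameter $\ell$ is at most $16\kappa_i$. Thus Condition 3.2 holds with $H=\max\{1,\Psi_d(\eta)\}$, and $\ell/\pi(V_i)\le d/\eta^2$. All layers use the same trajectory. With probability $1-\delta_0/2$, they all return their ideal samples within

$$C\bigl(d/\eta^2+\Psi_d(\eta)\bigr)\log n\,\log(d/\eta)$$

steps.

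Minimize over $\mathcal C$ the sum of the layer empirical errors, weighted by $\pi(V_i)$. By (8), the ideal sample of layer $i$ contributes $O(\pi(V_i)\sqrt{d/k_i})=O(\eta I)$ to the expected uniform deviation. Independence between layers is not needed.

Summing over layers, adding the ignored mass and applying Markov's inequality bounds the excess error by $C\eta I^2$ with probability $1-\delta_0$. The least $I$ for which this is at most $\epsilon$ satisfies $\eta\ge\epsilon'$. Since $\Psi_d$ is nonincreasing, the upper bound follows.

*Lower bound.* Let $\eta=C\epsilon$ and suppose $6T<\Psi_d(\eta)$. Choose a maximizing $\beta$, put $\alpha=\eta^2/(d\beta)$, and apply Lemma B.1.

Order the masses $p_j:=\pi(A_j)$ decreasingly, and assign the sets cyclically to $D:=d-1$ groups. Draw independent $\lambda_j$ uniformly from $[-1,1]$. If $A_j$ belongs to group $g$, its states emit the shattered point $w_g$ with a random label of mean $\lambda_j$. All other states emit $(w_0,1)$. Define

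$$b_g:=\sum_{j\in g}p_j\lambda_j,\qquad\rho_g^2:=\mathbb Eb_g^2=\frac13\sum_{j\in g}p_j^2,\qquad\Sigma:=\sum_g\rho_g.$$

Let $a$ be the total mass of the first $D$ sets, or of all sets if there are fewer. The cyclic assignment gives every group mass at least $(\beta-a)_+/D$. Since $p_j\ge\alpha$,

$$\sqrt3\,\Sigma\ge\max\Bigl\{a,\sqrt{D\alpha(\beta-a)_+}\Bigr\}\ge\min\Bigl\{\frac\beta2,\sqrt{\frac{D\alpha\beta}2}\Bigr\}\ge\frac\eta2.\tag{9}$$

If the learner predicts $\hat c_g$ at $w_g$, its excess error is at least

$$X:=\frac12\sum_g\bigl(|b_g|-\hat c_gb_g\bigr).$$

Since $0\le X\le\sum_g|b_g|$, we have $\mathbb EX^2\le\Sigma^2$.

Fix a nonempty group and condition on the state trajectory. Write $b_g=b'+b''$, where $b'$ comes from the visited sets and $b''$ from the unvisited sets. The variable $b''$ is symmetric and independent of $(b',\hat c_g)$. Hence, conditionally,

$$\mathbb E\bigl[|b_g|-\hat c_gb_g\bigr]\ge\mathbb E\max\{|b'|,|b''|\}-\mathbb E|b'|=\mathbb E(|b''|-|b'|)_+.$$

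Each set is missed with probability at least $1/4$. The conditional variance of $b''$ therefore has mean at least $\rho_g^2/4$. It is at most $\rho_g^2$, so it is at least $\rho_g^2/8$ with probability at least $1/8$.

On this event, the Paley–Zygmund inequality and $\mathbb E[(b'')^4]\le3(\mathbb E[(b'')^2])^2$ give

$$\mathbb P(|b''|\ge\rho_g/4)\ge\tfrac1{12}.$$

The variable $b'$ is a sum of independent centered uniform variables, so it is symmetric and unimodal. Together with Chebyshev's inequality, this gives

$$\mathbb P(|b'|\le\rho_g/8)\ge\tfrac1{16}\,\mathbb P(|b'|\le2\rho_g)\ge\tfrac3{64}.$$

These two events are conditionally independent. Summing over groups yields $\mathbb EX\ge c_0\Sigma$ for a universal $c_0>0$.

A second application of Paley–Zygmund gives $\mathbb P(X\ge c_0\Sigma/2)\ge c_0^2/4$. By (9), $c_0\Sigma/2>\epsilon$ when $C$ is large enough. For $\delta_0<c_0^2/4$, the learner therefore fails on some fixed instance and initial state. ∎
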